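# Convergence to equilibrium for strongly stable discretizations of gradient-like flows under the angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent, strongly stable multistep Runge–Kutta schemes for a system $\dot u=G(u)$, posed in $\mathbf R^d$ or, with a projection, on a submanifold with a uniform tubular neighborhood. The system has a $C^1$ strict Lyapunov function satisfying the angle condition and a Kurdyka–Łojasiewicz inequality. For Lipschitz $G$ and small time steps, we prove that discrete solutions with an accumulation point converge and that local minimizers are stable. On a manifold, $G$ is also assumed bounded and the starting values close to each other. Merlet and Nguyen proved this for θ-schemes under a comparability condition and a one-sided Lipschitz condition on the gradient. We remove both. For $G$ of class $C^1$, we also treat steps that are not small. A local minimizer, however degenerate, is stable when the nonzero eigenvalues of the linearization, multiplied by the step, lie in the strict linear stability region. This criterion is sharp up to the borderline case. Bounded, asymptotically stationary solutions converge under a non-resonance condition at their accumulation points.

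*Key words and phrases.* Łojasiewicz inequality, angle condition, multistep methods, Runge–Kutta methods, linear stability.

## 1. Introduction

Let $G$ be a tangent vector field on a submanifold $M\subset\mathbf R^d$. We are concerned with the numerical integration, over an infinite time interval, of

$$\dot u=G(u),\qquad u(t)\in M. \tag{1}$$

We assume that there are $F\in C^1(M,\mathbf R)$ and $\alpha\in(0,1]$ such that, on $M$,

$$\langle G,-\nabla F\rangle\ge\alpha\|G\|\,\|\nabla F\|,\qquad \nabla F(u)=0\ \Longrightarrow\ G(u)=0. \tag{A}$$

Thus $F$ is a strict Lyapunov function satisfying the *angle condition*. A trajectory of (1) then converges as soon as it accumulates at a point where $F$ satisfies a Kurdyka–Łojasiewicz (KL) inequality [5, 10]. This holds even when the equilibria form a continuum.

Let $(u_n)$ be computed from $u_0,\dots,u_{k-1}$ by a $k$-step scheme with time step $h$, and let $t_n=nh$. Following Merlet and Nguyen [13], we ask for three properties.

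**Result 1.** *If $(u_n)$ accumulates at a point $\varphi$ where the KL inequality holds, then $\sum\|u_{n+1}-u_n\|<\infty$, $u_n\to\varphi$ and $G(\varphi)=0$.*

**Result 2.** *Suppose that the KL inequality holds at a local minimizer $\varphi$ of $F$. Given $r>0$, there is $r'>0$ such that every solution with $u_0,\dots,u_{k-1}\in B(\varphi,r')$ stays in $B(\varphi,r)$ and converges to an equilibrium.*

**Result 3.** *If $u_n\to\varphi$ and the power-type inequalities (Ł) below hold at $\varphi$, then $\|u_n-\varphi\|$ obeys the decay estimate (3) of the continuous problem, with $t=t_n$.*

Extending the work of Merlet and Pierre [14] on gradient flows, Merlet and Nguyen proved results of these three types for the θ-scheme and a projected θ-scheme [13, Corollaries 4.1 and 4.2]. They take $G$ Lipschitz and $h$ small. They also use two hypotheses that the continuous convergence theorem does not need. One is a one-sided Lipschitz condition on $\nabla F$ (two-sided on a manifold). The other is the *comparability condition*

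$$c\|G\|\le\|\nabla F\|\le c^{-1}\|G\|. \tag{2}$$

They point out that their argument extends to Runge–Kutta schemes.

Alaa and Pierre [2] obtained optimal step restrictions for several standard schemes, and Horsin and Jendoubi [7] treated an implicit scheme under a discrete angle condition. For multistep discretizations of gradient flows, the usual tool is a modified energy. Such energies were constructed for the backward differentiation formulae (BDF) up to order five in [4], and for implicit-explicit methods of orders six to eight in [15]. For large steps, a spectral condition is known to be generically necessary for convergence [3]. Sufficient spectral conditions were obtained in [8], by center manifold theory, for schemes with a linear subspace of steady states.

We consider all consistent, strongly stable multistep Runge–Kutta schemes. This class contains the consistent Runge–Kutta methods, the Adams methods and BDF1–BDF6. We assume (A) and a uniform tubular neighborhood for $M$, and prove the following.

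- **Small steps** (Theorem 4.1). Let $G$ be $L$-Lipschitz. In $\mathbf R^d$, Results 1–3 hold for $Lh\le c\alpha$, where $c>0$ depends only on the scheme. On a manifold they hold for small $h$ if $G$ is bounded and the starting values are close to each other. We need neither (2) nor any regularity of $\nabla F$ beyond continuity.
- **Stability for steps of any size** (Theorem 5.2). Let $G$ be $C^1$, and solve the implicit equations near $\varphi$. Result 2 holds if $h\lambda$ lies in the strict linear stability region for every *nonzero* eigenvalue $\lambda$ of $DG(\varphi)$. It fails if the linearized scheme has a multiplier of modulus greater than one. The minimizers need not be isolated or form a manifold.
- **Convergence for steps of any size** (Theorem 5.4). Let $G$ be $C^1$. Results 1 and 3 hold for bounded, asymptotically stationary solutions, under a spectral non-resonance condition at their accumulation points.

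Strong stability is necessary, and the borderline case cannot be included in the last two statements. Our results do not contain the backward Euler theorems of [13, Section 5], where $G$ is only continuous. Example 6.4 shows that Result 1 is false in that setting without (2). Nor do we obtain global results uniform in the stiffness, for which modified energies are designed.

The proofs use no discrete energy inequality. We show that, unless it converges geometrically, the numerical solution eventually lies on a curve whose velocity is close to $G$ in relative terms. The Łojasiewicz argument for such curves is known [1, 10]. To find the curve, we observe that $G(u_n)$ and the last increments together obey a linear recurrence up to a small *relative* error. We then compare the sizes of its stable, central and unstable components. This last step is a classical invariant cone argument, similar to the ODE lemma of Merle and Zaag [12]. The principle that a strongly stable multistep method eventually behaves like a one-step method goes back to Kirchgraber [9]; see also [16].

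Section 2 treats approximate solutions of (1). Section 3 introduces the schemes and proves an abstract alternative, which is applied to small steps in Section 4 and to arbitrary steps in Section 5. Section 6 contains counterexamples, and Section 7 an application to micromagnetism.

## 2. The continuous case

Throughout, $M$ is a $C^2$ submanifold without boundary, closed in $\mathbf R^d$. The field $G$ is continuous, $\nabla F$ is the tangential gradient, and (A) holds.

**Definition 2.1.** The *KL inequality* holds at $\varphi$ if there are $\sigma>0$ and a continuous non-decreasing function $\Theta$, positive on $(0,\infty)$, such that $\Phi(f):=\int_0^f ds/\Theta(s)$ is finite and

$$\Theta(|F(u)-F(\varphi)|)\le\|\nabla F(u)\|\qquad\text{on }M\cap B(\varphi,\sigma).$$

For convergence rates we assume that, near $\varphi$,

$$\|\nabla F\|\ge c\,|F-F(\varphi)|^{1-\nu},\qquad \|G\|\ge c\,|F-F(\varphi)|^{\mu}, \tag{Ł}$$

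with $c>0$, $0<\nu\le 1/2$ and $\mu\ge\nu$. The first inequality is a KL inequality, and it holds when $M$ and $F$ are analytic [11]. Under (2), it implies the second with $\mu=1-\nu$.

We call *$\varepsilon$-solution* a continuous, piecewise $C^1$ curve $\gamma$ in $M$ such that

$$\|\dot\gamma-G(\gamma)\|\le\varepsilon\|G(\gamma)\|.$$

The next statement is in substance that of [1, 5, 10].

**Proposition 2.2.** *Let $0\le\varepsilon<\alpha$, and let the KL inequality hold at $\varphi$.*

1. *An $\varepsilon$-solution that accumulates at $\varphi$ as $t\to\infty$ has finite length and converges to $\varphi$.*
2. *If $\varphi$ is a local minimizer and $r>0$, there is $r'>0$ such that every $\varepsilon$-solution starting in $B(\varphi,r')$ has length less than $r$.*
3. *In case 1, if (Ł) holds, then for large $t$*

$$\|\gamma(t)-\varphi\|\le\begin{cases}e^{-\Lambda t}&\text{if }\mu=\nu,\\ \Lambda\, t^{-\nu/(\mu-\nu)}&\text{if }\mu>\nu,\end{cases} \tag{3}$$

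*where $\Lambda>0$ depends only on $\alpha-\varepsilon$ and the constants in (Ł).*

*Moreover, the limit as $t\to\infty$ of any convergent $\varepsilon$-solution is an equilibrium.*

*Proof.* Along an $\varepsilon$-solution,

$$-\frac{d}{dt}F(\gamma)\ge(\alpha-\varepsilon)\|G(\gamma)\|\,\|\nabla F(\gamma)\|,\qquad\|\dot\gamma\|\le2\|G(\gamma)\|. \tag{4}$$

So $f:=F(\gamma)-F(\varphi)$ is non-increasing. By (A), $\gamma$ is constant on any interval where $f$ is constant.

Suppose that $\gamma\in B(\varphi,\sigma)$ and $f\ge0$ on $[s,t]$. Where $f>0$, (4) and the KL inequality give $-\frac d{dt}\Phi(f)\ge\frac{\alpha-\varepsilon}2\|\dot\gamma\|$. Hence

$$\int_s^t\|\dot\gamma\|\le\frac2{\alpha-\varepsilon}\,\Phi(f(s)). \tag{5}$$

In case 1 we have $f\ge0$ at all times. In case 2, after reducing $\sigma$, we have $f\ge0$ whenever $\gamma\in B(\varphi,\sigma)$. In both cases, if $\gamma(s)$ is close enough to $\varphi$, (5) prevents $\gamma$ from reaching $\partial B(\varphi,\sigma)$. Then (5) holds for all $t\ge s$, which proves 1 and 2.

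Under (Ł), (4) and (5) give $\dot f\le-(\alpha-\varepsilon)c^2f^{1+\mu-\nu}$ and $\|\gamma(t)-\varphi\|\le Cf(t)^\nu$ for large $t$. Integration yields (3).

Finally, if $\gamma(t)\to\psi$, then $\liminf\langle\dot\gamma,G(\psi)\rangle\ge(1-\varepsilon)\|G(\psi)\|^2$. This forces $G(\psi)=0$. □

We end the section with our standing assumption on $M$. Let $\pi_u$ be the orthogonal projection onto $T_uM$.

**(M)** *There is $R\ge0$ such that the nearest point projection $\Pi$ onto $M$ is well defined and $C^1$ at distance less than $1/R$ from $M$, and*
$$\|D\Pi(x)-\pi_u\|\le R\|x-u\|\qquad\text{for }u\in M,\ \|x-u\|<1/R.$$

This holds with $R=0$ for $M=\mathbf R^d$. It also holds when $M$ has a tubular neighborhood of uniform width, in particular when $M$ is compact.

By definition of $\Pi$, we have $\|\Pi(x)-u\|\le2\|x-u\|$ for $u\in M$. Let $u\in M$, let $x\in\mathbf R^d$ and $u'\in M$ lie in $B(u,1/R)$, and let $v\in T_{u'}M$. Integrating (M) along a segment gives

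$$\|\Pi(x)-u-\pi_u(x-u)\|\le R\|x-u\|^2. \tag{6}$$

Taking $x=u'$ in (6) and in (M), we get

$$\|(I-\pi_u)(u'-u)\|\le R\|u'-u\|^2,\qquad\|(I-\pi_u)v\|\le R\|u'-u\|\,\|v\|. \tag{7}$$

Therefore the arc $\xi(s)=\Pi(u+s(u'-u))$, $0\le s\le1$, which joins $u$ to $u'$ in $M$, satisfies

$$\|\xi(s)-u\|\le2\|u'-u\|,\qquad\|\xi'(s)-(u'-u)\|\le2R\|u'-u\|^2. \tag{8}$$

## 3. The schemes and an abstract alternative

### 3.1. Multistep Runge–Kutta schemes

Set $\bar G=G\circ\Pi$. For $n\ge k-1$, we consider

$$\begin{aligned}Y_{n,i}&=\sum_{j=0}^{k-1}p_{ij}u_{n-j}+h\sum_{l=1}^m a_{il}\bar G(Y_{n,l}),\qquad 1\le i\le m,\\ u_{n+1}&=\Pi\Big(\sum_{j=0}^{k-1}q_ju_{n-j}+h\sum_{i=1}^m b_i\bar G(Y_{n,i})\Big),\end{aligned} \tag{9}$$

with real coefficients. A *solution* is a sequence $(u_n)\subset M$, together with stages $Y_{n,i}$, for which these expressions are defined and (9) holds.

Runge–Kutta methods correspond to $k=1$. A linear multistep method is obtained by taking as stages the $k$ previous values and the new value before projection.

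Write $\mathsf a=(a_{il})$. When $I-z\mathsf a$ is invertible, the scheme applied to $\dot u=\lambda u$, with $z=h\lambda$, has the characteristic polynomial

$$\chi_z(\zeta)=\zeta^k-\sum_{j=0}^{k-1}\big(q_j+z\,b^T(I-z\mathsf a)^{-1}p_{\cdot j}\big)\zeta^{k-1-j}.$$

Except in Example 6.2, we assume that the scheme is

- *consistent*: $\sum_jp_{ij}=1$ for all $i$, $\sum_jq_j=1$, and $\sum_ib_i=1+\sum_jjq_j$;
- *strongly stable*: the roots of $\chi_0(\zeta)/(\zeta-1)$ lie in the open unit disc.

Let $\mathcal N$ be the set of $z\in\mathbf C$ such that $I-z\mathsf a$ is invertible and $\chi_z$ has no root of modulus one. The *strict stability region* $\mathcal S\subset\mathcal N$ consists of those $z$ for which all roots have modulus less than one.

### 3.2. The linear recurrence

We set

$$\delta_n=u_{n+1}-u_n,\qquad W_n=\big(hG(u_n),\delta_{n-1},\dots,\delta_{n-k+1}\big)\in(\mathbf R^d)^k.$$

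A real $d\times d$ matrix $Z$ is called *admissible* if $\ker Z=\ker Z^2$ and its nonzero eigenvalues lie in $\mathcal N$. Then $I-\mathsf a\otimes Z$ is invertible. We shall take $Z=0$ in Section 4 and $Z=hD\bar G(\varphi)$ in Section 5.

For $1\le j\le k-1$, put $\tilde p_{ij}=-\sum_{l\ge j}p_{il}$ and $\tilde q_j=-\sum_{l\ge j}q_l$. Given $W=(w_0,\dots,w_{k-1})$, define $y_1,\dots,y_m$ and $\mathcal DW$ by

$$y_i=\sum_{j\ge1}\tilde p_{ij}w_j+\sum_la_{il}(w_0+Zy_l),\qquad \mathcal DW=\sum_{j\ge1}\tilde q_jw_j+\sum_ib_i(w_0+Zy_i). \tag{10}$$

Let $\mathcal TW$ consist of the first $k$ entries of $(w_0+Z\mathcal DW,\ \mathcal DW,\ w_1,\dots,w_{k-1})$. The maps $\mathcal D$ and $\mathcal T$ are linear.

**Lemma 3.1.** *Let $Z$ be admissible. There is a $\mathcal T$-invariant splitting $(\mathbf R^d)^k=E^s\oplus E^c\oplus E^u$, where*
$$E^c=\{(w,\dots,w):Zw=0\}.$$
*On $E^c$, $\mathcal T$ is the identity and $\mathcal D(w,\dots,w)=w$. The eigenvalues of $\mathcal T$ have modulus less than one on $E^s$ and greater than one on $E^u$. If the nonzero eigenvalues of $Z$ lie in $\mathcal S$, then $E^u=\{0\}$.*

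*Proof.* We have $\mathbf R^d=\ker Z\oplus\operatorname{ran}Z$, and $\mathcal T$ preserves $(\ker Z)^k$ and $(\operatorname{ran}Z)^k$.

On $(\ker Z)^k$, we have $\mathcal DW=(\sum b_i)w_0+\sum\tilde q_jw_j$. Consistency gives $\sum b_i+\sum\tilde q_j=1$, whence the claims on $E^c$. On this space $\mathcal T$ is block triangular. One diagonal block is the identity of $\ker Z$. The other is the companion block of
$$\zeta^{k-1}-\sum_{j\ge1}\tilde q_j\zeta^{k-1-j}=\frac{\chi_0(\zeta)}{\zeta-1},$$
whose spectrum lies in the open unit disc.

On $(\operatorname{ran}Z)^k$, the substitution $w_0=Zx_0$, $w_j=x_{j-1}-x_j$ is invertible. It conjugates $\mathcal T$ to the unprojected scheme for the linear field $hG(x)=Zx$. Triangularizing $Z$, we see that the eigenvalues of this map are the roots of the polynomials $\chi_z$, where $z$ ranges over the nonzero eigenvalues of $Z$. □

**Definition 3.2.** Step $n$ of a solution is *$(Z,\eta)$-linear* if $R\|W_n\|\le\eta$ and

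$$\|h\bar G(x)-hG(u_n)-Z(x-u_n)\|\le\eta\|x-u_n\| \tag{11}$$

for every stage $x=Y_{n,i}$ and every $x\in M$ with $\|x-u_n\|\le2\|\delta_n\|$. The step is *aligned* if some $\alpha/2$-solution on $[t_n,t_{n+1}]$ joins $u_n$ to $u_{n+1}$.

**Lemma 3.3.** *Let $Z$ be admissible. There are $C,\eta_0>0$, depending only on $Z$ and the scheme, such that every $(Z,\eta)$-linear step with $\eta\le\eta_0$ satisfies*

$$\|\delta_n-\mathcal DW_n\|+\|W_{n+1}-\mathcal TW_n\|\le C\eta\|W_n\|,\qquad\|\delta_n\|\le C\|W_n\|. \tag{12}$$

*Proof.* Write $W=W_n$ and $\hat y_i=Y_{n,i}-u_n$. Let $u_n+\hat\delta$ be the argument of $\Pi$ in the second line of (9). Since $u_{n-j}=u_n-w_1-\dots-w_j$, the scheme reads

$$\hat y_i=\sum_{j\ge1}\tilde p_{ij}w_j+\sum_la_{il}\,h\bar G(Y_{n,l}),\qquad\hat\delta=\sum_{j\ge1}\tilde q_jw_j+\sum_ib_i\,h\bar G(Y_{n,i}).$$

By (11), $h\bar G(Y_{n,i})=w_0+Z\hat y_i+e_i$ with $\|e_i\|\le\eta\|\hat y_i\|$. Comparing with (10) and inverting $I-\mathsf a\otimes Z$ gives $\|\hat y-y\|\le C\eta\|\hat y\|$. For small $\eta_0$, it follows that

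$$\|\hat y\|+\|\hat\delta\|+\max_i\|h\bar G(Y_{n,i})\|\le C\|W\|,\qquad\|\hat\delta-\mathcal DW\|\le C\eta\|W\|.$$

The points $u_{n-j}$, $\Pi(Y_{n,i})$ and $u_n+\hat\delta$ are within $C\|W\|$ of $u_n$. This distance is less than $1/R$ if $\eta_0$ is small. The vector $\hat\delta$ is a fixed linear combination of the chords $u_{n-j}-u_n$ and of the vectors $h\bar G(Y_{n,i})$, which are tangent at $\Pi(Y_{n,i})$. So (7) gives $\|(I-\pi_{u_n})\hat\delta\|\le CR\|W\|^2$. By (6),
$$\|\delta_n-\hat\delta\|\le CR\|W\|^2\le C\eta\|W\|.$$

This proves both estimates on $\delta_n$. Finally, (11) at $x=u_{n+1}$ gives $\|hG(u_{n+1})-w_0-Z\delta_n\|\le\eta\|\delta_n\|$, and the estimate on $W_{n+1}$ follows. □

### 3.3. The alternative

**Theorem 3.4.** *Let $Z$ be admissible. There are $c_0>0$ and $\kappa\in(0,1)$, depending only on $Z$ and the scheme, with the following property. Set $\eta=c_0\alpha$. There are a norm $N$ on $(\mathbf R^d)^k$ and a partition of this space into "stable", "central" and "unstable" vectors, depending only on $Z$, $\alpha$ and the scheme, such that at every $(Z,\eta)$-linear step:*

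1. *If $W_n$ is unstable, so is $W_{n+1}$, and $N(W_{n+1})\ge\kappa^{-1}N(W_n)>0$.*
2. *If $W_{n+1}$ is stable, so is $W_n$, and $N(W_{n+1})\le\kappa N(W_n)$.*
3. *If $W_n$ is central, the step is aligned.*

*Central vectors satisfy $\|W\|\le C\|w_0\|$. If $E^u=\{0\}$, no vector is unstable. For $Z=0$, the constants are independent of $d$.*

*Proof.* Write $W=W^s+W^c+W^u$ according to Lemma 3.1. For $\tau>0$ small enough,

$$\|W^s\|_s=\sup_{j\ge0}\frac{\|\mathcal T^jW^s\|}{(1-4\tau)^j},\qquad\|W^u\|_u=\sup_{j\ge0}\frac{\|\mathcal T^{-j}W^u\|}{(1-4\tau)^j}$$

are norms on $E^s$ and $E^u$. The map $\mathcal T$ multiplies the first by at most $1-4\tau$ and the second by at least $1+4\tau$. For $\varepsilon\in(0,1]$, to be fixed below, set

$$N(W)=\max\big(\|W^s\|_s,\ \varepsilon\|W^c\|,\ \|W^u\|_u\big).$$

Call $W$ *unstable* if $W\ne0$ and the third entry attains the maximum. Call it *stable* if the first entry is strictly larger than the other two. Otherwise call it *central*; in that case $N(W)=\varepsilon\|W^c\|$.

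In this proof, constants do not depend on $\varepsilon$. We have $N(W)\le C\|W\|$ and $\|W\|\le CN(W)/\varepsilon$. Take $\eta=c_1\varepsilon$ with $c_1\le\min(1,\eta_0)$ small enough. Then (12) gives

$$N(W_{n+1}-\mathcal TW_n)\le\tau N(W_n).$$

If $W_n$ is unstable, the third entry for $W_{n+1}$ is at least $(1+3\tau)N(W_n)$, and the other two are at most $(1+\tau)N(W_n)$. This proves 1 with $\kappa=(1+3\tau)^{-1}$.

In all cases, the first entry for $W_{n+1}$ is at most $(1-3\tau)N(W_n)\le\kappa N(W_n)$. If $W_n$ is central, the second entry is at least $(1-\tau)N(W_n)$, so $W_{n+1}$ is not stable. Together with 1, this proves 2.

Now let $W_n$ be central, with $W_n^c=(w,\dots,w)$ and $Zw=0$. Then

$$\|W_n-W_n^c\|\le C\varepsilon\|w\|. \tag{13}$$

By (12) and Lemma 3.1, $\|\delta_n-w\|\le C\varepsilon\|w\|$. Let $\xi(s)=\Pi(u_n+s\delta_n)$. Since $R\|\delta_n\|\le C\eta$, (8) gives $\|\xi'(s)-w\|\le C\varepsilon\|w\|$. By integration, $\|\xi(s)-u_n-sw\|\le C\varepsilon\|w\|$. Because $Zw=0$, this implies
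$$\|Z(\xi(s)-u_n)\|\le C\varepsilon\|w\|.$$
This is the reason why $Z$ need not be small. We now use (11) at $x=\xi(s)$, together with the first component of (13), and obtain

$$\|\xi'(s)-w\|+\|hG(\xi(s))-w\|\le C_1\varepsilon\|w\|.$$

We may assume that $C_1$ exceeds both $1$ and the constant in (13). Fix $\varepsilon=\alpha/(3C_1)$. Then $\|hG(\xi)\|\ge\frac23\|w\|$, and

$$\|\xi'-hG(\xi)\|\le\frac\alpha3\|w\|\le\frac\alpha2\|hG(\xi)\|.$$

So $t\mapsto\xi((t-t_n)/h)$ is an $\alpha/2$-solution, which proves 3.

Estimate (13) holds for every central vector and gives $\|W\|\le C\|w\|\le\frac32C\|w_0\|$. For $Z=0$, the maps $\mathcal D$, $\mathcal T$ and the spectral projections are tensor products of fixed matrices with the identity of $\mathbf R^d$. Hence no constant depends on $d$. □

From now on, *linear step* means $(Z,\eta)$-linear step with this value of $\eta$. Results 1 and 3 hold for every solution that satisfies the following alternative:

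$$\text{either }\ \|W_n\|+\|\delta_n\|=O(\kappa^n),\quad\text{or all steps from some index on are aligned.} \tag{14}$$

Indeed, in the first case $(u_n)$ converges geometrically and $G(u_n)\to0$. In the second case we concatenate the $\alpha/2$-solutions and apply Proposition 2.2.

**Corollary 3.5.** *Let $Z$ be admissible, with its nonzero eigenvalues in $\mathcal S$. Suppose that the steps $k-1\le n<n_1$ are linear, where $n_1\le\infty$.*

1. *If $n_1=\infty$, then (14) holds.*
2. *Let the KL inequality hold at a local minimizer $\varphi$, and let $r>0$. There is $r'>0$, depending only on $r,F,\varphi,\alpha,Z$ and the scheme, such that*
$$\|u_{k-1}-\varphi\|+\|W_{k-1}\|<r'\quad\Longrightarrow\quad\sum_{k-1\le n<n_1}\|\delta_n\|<r.$$
*In that case, if $n_1=\infty$, the limit of $(u_n)$ is an equilibrium.*

*Proof.* No vector is unstable. Let $n_*$ be the first index $n<n_1$ at which $W_n$ is central, and set $n_*=n_1$ if there is none. By Theorem 3.4, $W_n$ is central and step $n$ is aligned for $n_*\le n<n_1$. For $n<n_*$, Theorem 3.4 and (12) give
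$$\|W_n\|+\|\delta_n\|\le C\kappa^n\|W_{k-1}\|.$$
This proves 1.

For 2, the steps before $n_*$ have total length at most $Cr'$. The remaining steps lie on an $\alpha/2$-solution that starts within $(C+1)r'$ of $\varphi$, so Proposition 2.2 bounds their length. The last assertion follows from (14) and Proposition 2.2. □

## 4. Small time steps

### 4.1. General schemes

**Theorem 4.1.** *Assume (A) and (M). Let $G$ be $L$-Lipschitz, and bounded if $M\ne\mathbf R^d$. Let the scheme (9) be consistent and strongly stable. There are $h_0,r_0>0$ such that Results 1, 2 and 3 hold for all $h\le h_0$ and all solutions with $\|u_j-u_{j-1}\|<r_0$ for $1\le j<k$. The radius $r'$ in Result 2 and the constant $\Lambda$ in Result 3 are independent of $h$.*

*If $M=\mathbf R^d$, one can take $r_0=\infty$ and $h_0=c\alpha/L$, where $c>0$ depends only on the scheme.*

*Proof.* Take $Z=0$. For $u\in M$ we have $\|\bar G(x)-G(u)\|\le2L\|x-u\|$. Hence (11) holds as soon as $2Lh\le\eta=c_0\alpha$. If $M=\mathbf R^d$, then $R=0$ and every step is linear.

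Otherwise, let $Q=\sup\|G\|$, so that $\|W_{k-1}\|\le hQ+kr_0$. Suppose that the steps $k-1,\dots,n$ are linear. If $W_{n+1}$ is central, then $\|W_{n+1}\|\le ChQ$. If it is stable, so are all its predecessors, and $\|W_{n+1}\|\le C\|W_{k-1}\|$. Here $C\ge1$ is independent of $n$ and $h$. Choose $h_0$ and $r_0$ so that also $RC(h_0Q+kr_0)\le\eta$. By induction, every step is linear.

Corollary 3.5 now gives (14), hence Results 1 and 3. The constant $\Lambda$ can be taken independent of $h$ because $\kappa^n\le\kappa^{t_n/h_0}$.

At a local minimizer $\varphi$ we have $G(\varphi)=0$ by (A). Starting values in $B(\varphi,r')$ therefore satisfy $\|W_{k-1}\|\le(Lh_0+2k)r'$. Result 2 follows from part 2 of Corollary 3.5. □

### 4.2. The θ-scheme and its projected version

For the θ-scheme, a direct argument gives an explicit step restriction.

**Proposition 4.2.** *Let $M=\mathbf R^d$, assume (A), and let $G$ be $L$-Lipschitz. For the scheme*
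$$u_{n+1}=u_n+h\big(\theta G(u_{n+1})+(1-\theta)G(u_n)\big),\qquad 0\le\theta\le1,$$
*the conclusions of Theorem 4.1 hold for any $h_0$ such that*
$$\varepsilon:=\max(\theta,1-\theta)\,Lh_0<\alpha.$$
*Moreover, $F(u_n)$ is non-increasing.*

*Proof.* Join $u_n$ to $u_{n+1}$ by two segments meeting at
$$u_n+(1-\theta)hG(u_n)=u_{n+1}-\theta hG(u_{n+1}).$$
Let $g=G(u_n)$ on the first segment and $g=G(u_{n+1})$ on the second. At each point $x$ of either segment, $\|G(x)-g\|\le\varepsilon\|g\|$. So, if $g\neq0$, the angle between $G(x)$ and $g$ is acute and its sine is at most $\varepsilon$.

We traverse the segment with velocity $\langle G(x),g\rangle g/\|g\|^2$. This defines an $\varepsilon$-solution, whose speed lies between $(1-\varepsilon)\|g\|$ and $2\|g\|$. If $g=0$, we use a constant solution for a time $h$ instead. Thus $u_n=\gamma(s_n)$ for an $\varepsilon$-solution $\gamma$ and increasing times $s_n\ge t_n/2$. Proposition 2.2 and (4) conclude the proof. □

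For $\theta\in\{0,1\}$, this restriction is optimal within a factor of two. Let $\cos\omega=\alpha$ and, in $\mathbf C$, take $G(u)=-Le^{i\omega}u$ and $F=|u|^2$. At $Lh=2\alpha$, the forward Euler scheme is the nontrivial rotation $u\mapsto-e^{2i\omega}u$. For the backward Euler scheme, change the signs of $G$ and $F$.

The projected θ-scheme of [13] is not exactly of the form (9). It uses uniformly Lipschitz maps $G_u:u+T_uM\to T_uM$ with $G_u(u)=G(u)$, and reads

$$v_n=\theta G_{u_n}(u_n+hv_n)+(1-\theta)G(u_n),\qquad u_{n+1}=\Pi(u_n+hv_n).$$

**Proposition 4.3.** *Assume (A) and (M), and let $G$ be bounded and Lipschitz. Then Results 1–3 hold for this scheme when $h$ is small.*

*Proof.* For small $h$ we have $\|v_n-G(u_n)\|\le Ch\|G(u_n)\|$. By (6) and the boundedness of $G$, $\|\delta_n-hG(u_n)\|\le Ch^2\|G(u_n)\|$. By (8), the arc $\xi(s)=\Pi(u_n+s\delta_n)$ satisfies
$$\|\xi'-hG(u_n)\|+\|hG(\xi)-hG(u_n)\|\le Ch^2\|G(u_n)\|.$$
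Every step is therefore aligned when $Ch\le\alpha/3$, and Proposition 2.2 applies. □

## 5. Time steps of arbitrary size

In this section $G$ is of class $C^1$, and no global bound on $G$ or $DG$ is assumed. Let $\varphi$ be an equilibrium. By (7), $A_\varphi:=DG(\varphi)$ maps $T_\varphi M$ into itself. We set

$$Z_\varphi=hD\bar G(\varphi)=hA_\varphi\pi_\varphi.$$

We say that $\varphi$ is *non-resonant* for the step $h$ if $\ker A_\varphi=\ker A_\varphi^2$ and $h\lambda\in\mathcal N$ for every nonzero eigenvalue $\lambda$ of $A_\varphi$. In that case $Z_\varphi$ is admissible. Since $D\bar G$ is continuous and $G(\varphi)=0$, there is then $\rho_\varphi>0$ such that, with $Z=Z_\varphi$,

$$\text{step $n$ is linear if }u_{n-k+1},\dots,u_{n+1}\text{ and all }Y_{n,i}\text{ lie in }B(\varphi,\rho_\varphi). \tag{15}$$

The condition on the kernel is often automatic. Let
$$\Sigma_\alpha=\{z\ne0:\operatorname{Re}z\le-\alpha|z|\}.$$

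**Lemma 5.1.** *Let $\varphi$ be an equilibrium and $A=A_\varphi$.*

1. *If $\varphi$ is a local minimizer of $F$, then $\ker A=\ker A^2$ and the nonzero eigenvalues of $A$ lie in $\Sigma_\alpha$.*
2. *If (2) holds near $\varphi$, then $\ker A=\ker A^2$.*

*Proof.* 1. We claim that no $C^1$ curve $x(t)\in T_\varphi M\setminus\{0\}$ tends to $0$ as $t\to-\infty$ and satisfies

$$\|Ax\|\ge c\|x\|,\qquad\|\dot x-Ax\|\le\varepsilon\|Ax\|, \tag{16}$$

with $c>0$ and $\varepsilon<\alpha$. Indeed, $\gamma=\Pi(\varphi+x)$ would satisfy $\dot\gamma=\dot x+o(\|x\|)$ and $G(\gamma)=Ax+o(\|x\|)$. Near $t=-\infty$, it would be an $\varepsilon'$-solution with $\varepsilon'<\alpha$ and $G(\gamma)\ne0$. By (4) and (A), $F(\gamma)$ would decrease strictly from the value $F(\varphi)$. This contradicts minimality.

If $Aw=v\ne0$ and $Av=0$, take $x=e^{\beta t}(v+\beta w)$. Then $Ax=\beta e^{\beta t}v$ and $\dot x-Ax=\beta^2e^{\beta t}w$, so (16) holds for small $\beta>0$. Hence $\ker A=\ker A^2$. A positive eigenvalue $\lambda$, with eigenvector $w$, is excluded by $x=e^{\lambda t}w$.

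Let $\lambda\notin\Sigma_\alpha$ be a non-real eigenvalue. Restrict $A$ to an associated invariant plane, with an orthonormal basis. From $(A_{11}-A_{22})^2+4A_{12}A_{21}=-4(\operatorname{Im}\lambda)^2$ we get $|A_{12}-A_{21}|\ge2|\operatorname{Im}\lambda|$. So one of the two quarter-turns $J$ of the plane satisfies $\operatorname{tr}(JA)\ge2|\operatorname{Im}\lambda|$.

Choose $\beta\in(0,\pi/2)$ with $-\operatorname{Re}\lambda/|\lambda|<\sin\beta<\alpha$, and put
$$B=\cos\beta\,(\cos\beta\, I+\sin\beta\, J)A.$$
Then $\|Bx-Ax\|=\sin\beta\,\|Ax\|$, $\det B>0$, and
$$\operatorname{tr}B\ge2\cos\beta\,\big(\cos\beta\operatorname{Re}\lambda+\sin\beta\,|\operatorname{Im}\lambda|\big)>0.$$
Both eigenvalues of $B$ have positive real part. Any nonzero solution of $\dot x=Bx$ therefore contradicts the claim.

2. Suppose that $Aw=v\ne0$ and $Av=0$. On the rectangle $[0,1]\times[0,\beta]$, let $P(s,t)=\Pi(\varphi+r(sv+tw))$ and $f=F\circ P$. As $r\to0$, uniformly on the rectangle,
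$$G(P)=rtv+o(r),\qquad\partial_sP=rv+o(r),\qquad\partial_tP=rw+o(r).$$
By (2), $\partial_sf=o(r^2)$ on the side $t=0$, and $|\partial_tf|\le C\beta r^2+o(r^2)$ everywhere, with $C$ independent of $\beta$. On the side $t=\beta$, (A) and (2) give $\partial_sf\le-\alpha c\beta r^2\|v\|^2+o(r^2)$. Integrate $df$ around the rectangle, divide by $r^2$ and let $r\to0$. We obtain $\alpha c\beta\|v\|^2\le2C\beta^2$, which is false for small $\beta$. □

### 5.1. Stability of local minimizers

Suppose that $I-h\lambda\mathsf a$ is invertible for every eigenvalue $\lambda$ of $A_\varphi$. By the implicit function theorem, when $u_n,\dots,u_{n-k+1}$ are near $\varphi$, the stage equations have a unique solution near $(\varphi,\dots,\varphi)$. This solution is a $C^1$ function of the data. In this subsection the scheme always uses this branch.

**Theorem 5.2.** *Assume (A) and (M), let $G$ be $C^1$, and let the scheme be consistent and strongly stable. Let the KL inequality hold at a local minimizer $\varphi$ of $F$. Let $h>0$ be such that $I-h\lambda\mathsf a$ is invertible for every eigenvalue $\lambda$ of $A_\varphi$.*

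1. *If $h\lambda\in\mathcal S$ for every nonzero eigenvalue $\lambda$, then Result 2 holds at $\varphi$. The solutions starting near $\varphi$ have finite length and satisfy Result 3.*
2. *If $\chi_{h\lambda}$ has a root of modulus greater than one for some eigenvalue $\lambda$, then $\varphi$ is unstable for the scheme.*

*Proof.* 1. By Lemma 5.1, $\varphi$ is non-resonant, and Corollary 3.5 applies to $Z_\varphi$. By (15) and the continuity of the branch, we may reduce $r$ so that step $n$ is defined and linear whenever $u_{n-k+1},\dots,u_n\in B(\varphi,r)$.

Take the starting values in $B(\varphi,r/2)$, so close to $\varphi$ that part 2 of Corollary 3.5 applies with $r/2$. If $u_0,\dots,u_n\in B(\varphi,r)$, the steps up to $n$ are linear. The corollary then gives
$$\|u_{n+1}-\varphi\|\le\|u_{k-1}-\varphi\|+\sum_{j=k-1}^n\|\delta_j\|<r.$$
By induction, the solution exists for all $n$, stays in $B(\varphi,r)$, and has only linear steps. Corollary 3.5 with $n_1=\infty$ gives the remaining assertions.

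2. The scheme is a $C^1$ map near its fixed point $(\varphi,\dots,\varphi)\in M^k$. Its differential is the scheme for $\dot x=A_\varphi x$ on $T_\varphi M$, whose eigenvalues are the roots of the polynomials $\chi_{h\lambda}$. We conclude by the classical theorem of instability by linearization: in finite dimension, a fixed point of a $C^1$ map is unstable if the differential has spectral radius greater than one. □

This identifies the schemes for which Result 2 needs no step restriction.

**Corollary 5.3.** *Fix $\alpha\in(0,1]$ and a consistent, strongly stable scheme such that $I-z\mathsf a$ is invertible on $\Sigma_\alpha$. The following are equivalent.*

1. *Result 2 holds for every $h>0$ and every $C^1$ system satisfying (M) and (A) with this $\alpha$. The radius $r'$ may depend on $h$.*
2. *$\Sigma_\alpha\subset\mathcal S$.*

*Proof.* Lemma 5.1 and Theorem 5.2 show that 2 implies 1. Conversely, let $z\in\Sigma_\alpha$ and let $\zeta$ be a root of $\chi_z$ with $|\zeta|\ge1$. In $\mathbf C$, the pair $G(u)=zu$, $F=|u|^2$ satisfies (A). For $h=1$ and any $r>0$, the solution $u_n=r\zeta^n$ does not converge to the only equilibrium, $0$. □

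Condition 2 holds for every $\alpha$ for BDF2, for the θ-schemes with $\theta\ge1/2$, and for the Gauss and Radau IIA methods. For gradient flows, $\alpha=1$ and $\Sigma_1$ is the negative real axis. The condition then holds for all of BDF1–BDF6. See [6] for these stability regions.

### 5.2. Convergence

With a large step, a solution may oscillate forever. We call it *asymptotically stationary* if

$$\|G(u_n)\|+\|u_{n+1}-u_n\|+\max_i\|Y_{n,i}-u_n\|\longrightarrow0. \tag{17}$$

For a bounded solution of a linear multistep method in $\mathbf R^d$, this is equivalent to $u_{n+1}-u_n\to0$. Indeed, the stages are then iterates, and (9) gives $G(u_n)\to0$ because $\sum b_i=\chi_0'(1)\ne0$. For these methods, (17) is thus necessary for convergence.

**Theorem 5.4.** *Assume (A) and (M), let $G$ be $C^1$, and let the scheme be consistent and strongly stable. Let $h>0$, and let $(u_n)$ be a bounded, asymptotically stationary solution whose accumulation points are all non-resonant. Then Results 1 and 3 hold for $(u_n)$.*

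*Proof.* We establish (14). Fix an accumulation point $\varphi$; it is an equilibrium by (17). We use the norm and the partition that Theorem 3.4 associates with $Z_\varphi$. Put $\rho=\rho_\varphi/2$, and let $C$ be such that $\|\delta_n\|\le CN(W_n)$ at linear steps.

By (15) and (17), we can choose $n_0$ with two properties. First, every step $n\ge n_0$ with $u_n\in B(\varphi,\rho)$ is linear. Second,

$$\Big(1+\frac C{1-\kappa}\Big)\omega<\frac\rho2,\qquad\text{where }\ \omega:=\sup_{n\ge n_0}\big(N(W_n)+\|\delta_n\|\big).$$

Let $n\ge n_0$ be such that $u_n\in B(\varphi,\rho/2)$.

*Suppose that $W_n$ is unstable.* If $u_n,\dots,u_l\in B(\varphi,\rho)$, Theorem 3.4 gives $N(W_j)\le\kappa^{l-j}N(W_l)$ for $n\le j\le l$. Hence
$$\|u_{l+1}-u_n\|\le\frac{C\omega}{1-\kappa}<\frac\rho2,$$
and $u_{l+1}\in B(\varphi,\rho)$. By induction, all later steps are linear, and $N(W_l)\to\infty$. This contradicts (17).

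*Suppose that $W_n$ is stable.* If $n_0\le l\le n$ and $u_l,\dots,u_n\in B(\varphi,\rho)$, then $W_l,\dots,W_n$ are stable and $N(W_j)\le\kappa^{j-l}\omega$ for $l\le j\le n$. If $l>n_0$, it follows that
$$\|u_n-u_{l-1}\|\le\omega+\frac{C\omega}{1-\kappa}<\frac\rho2,$$
so $u_{l-1}\in B(\varphi,\rho)$. Descending to $l=n_0$, we find that the steps $n_0\le j\le n$ are linear and that $N(W_j)\le\kappa^{j-n_0}\omega$ for these $j$. If this case occurs for infinitely many $n$, the first option of (14) holds.

We may therefore assume the following for every accumulation point $\varphi$: if $n$ is large and $u_n\in B(\varphi,\rho_\varphi/4)$, then $W_n$ is central, so that step $n$ is aligned. Finitely many of these balls cover the compact set of accumulation points. Their union contains $u_n$ for all large $n$. Since the notion of an aligned step does not depend on $\varphi$, the second option of (14) holds. □

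## 6. On the hypotheses

**Example 6.1 (comparability cannot be recovered by changing $F$).** In $\mathbf C$, let

$$G(u)=\frac{(\operatorname{Im}u)^2}{1+|u|^2}\,(i-1)u,\qquad F(u)=|u|^2.$$

The field is real analytic and globally Lipschitz, and (A) holds with $\alpha=1/\sqrt2$. So Theorem 4.1 applies. Suppose that some $\tilde F\in C^1$ satisfied both (A) and (2). It would be constant on the real axis, where $G=0$. It would also decrease strictly along the orbit $\{e^{(i-1)s}:0<s<\pi\}$, which joins two points of that axis. Hence this system is outside the scope of the discrete results of [13], for every choice of Lyapunov function.

**Example 6.2 (strong stability is necessary).** Consider a consistent scheme for which $\chi_0(\zeta)/(\zeta-1)$ has a root $\zeta$ with $|\zeta|\ge1$. On $\mathbf C\times\mathbf R$, take $F(x,y)=y^2$ and $G=-\nabla F$. Let $u_n=(r\zeta^n,0)$ if $\zeta\ne1$, and $u_n=(rn,0)$ if $\zeta=1$. For all $h,r>0$, this is a non-convergent solution. So Result 2 fails at the origin for every step.

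**Example 6.3 (the borderline case).** On the cylinder $S^1\times\mathbf R$, with coordinates $(\vartheta,y)$, let

$$F=y^2,\qquad G=g(y)^2\,e_\vartheta-g(y)\,e_y,\qquad g(y)=\frac y{1+y^2}.$$

Then (A) holds with $\alpha=2/\sqrt5$. At each minimizer, the eigenvalues of $DG$ are $0$ and $-1$. For $h=2$, the projected forward Euler scheme has $\chi_{-2}(\zeta)=\zeta+1$ and reads

$$y_{n+1}=-y_n\frac{1-y_n^2}{1+y_n^2},\qquad\vartheta_{n+1}=\vartheta_n+\arctan\big(2g(y_n)^2\big).$$

For small $y_0\ne0$, we have $y_{n+1}^{-2}-y_n^{-2}=4(1-y_n^2)^{-2}$. Thus $y_n^2\sim1/(4n)$ and $\vartheta_n\sim\frac12\log n$. The solution is bounded and asymptotically stationary, yet it accumulates on the whole circle of minimizers. Roots of modulus one therefore cannot be allowed in Theorem 5.2(1) or in Theorem 5.4.

**Example 6.4 (continuity of $G$ is not enough).** On $\mathbf R$, let $G(u)=\operatorname{sign}(u)|u|^{1/2}$ and $F=-u^2$. Then (A) holds with $\alpha=1$, and $F$ is analytic with a Lipschitz gradient. For every $h>0$, the backward Euler scheme has the periodic solution $u_n=(-1)^nh^2/4$.

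## 7. Higher-order schemes for the Landau–Lifshitz equations

On a fixed mesh with $K$ nodes, the finite element discretization of the Landau–Lifshitz equations in [13, Section 7.1] is a system (1) on $M=(S^2)^K$. The field is defined by

$$\mathfrak b_u(G(u),\psi)=-dF(u)\psi\qquad\text{for all }\psi\in T_uM.$$

Here $F$ is the discrete Dirichlet energy. The non-symmetric bilinear forms $\mathfrak b_u$ depend smoothly on $u$ and are uniformly coercive, because the damping is positive.

We use the Euclidean product of $(\mathbf R^3)^K$, so that $\Pi$ is the normalization of the nodal values. As in [13, Lemma 7.2], testing with $\psi=G(u)$ and $\psi=\nabla F(u)$ gives (A) and (2). Since $M$ and $F$ are analytic, (Ł) holds at every point with $\mu=1-\nu$. The manifold is compact and $G$ is smooth. Theorem 4.1 and Corollary 5.3 thus give the following.

**Corollary 7.1.** *Apply a consistent, strongly stable scheme (9) to this system. If $h$ is small and the starting values are close enough to each other, every solution converges to a critical point of $F$ on $M$, at the rate (3) with $\mu=1-\nu$. If $\mathcal S$ contains the open left half-plane, as it does for BDF2, then Result 2 holds at every local minimizer for every $h>0$, the stages being taken on the local branch.*
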